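# Nearly Sharp Iteration Bounds for Hyperbolic Approximations with Scalar Asymptotes in Free Material Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords.** free material optimization, moving asymptotes, semidefinite programming, iteration complexity, lower bounds

**AMS subject classifications.** 74P05, 90C22, 90C25, 90C60

**Abstract**

The sequential convex semidefinite programming method of Stingl, Kočvara and Leugering is analysed for asymptotes $-\ell I$, $\ell\ge0$, and a backtracking Armijo rule. Let $\rho$ and $\bar\rho$ be the stiffness bounds, $\kappa=\bar\rho/\rho$ and $\omega=\bar\rho/(\rho+\ell)$. Assume that the initial relative error and the scaled regularization parameter are bounded. For constant $\ell$, large $\kappa$, small $\varepsilon$ and a fixed number $m\ge2$ of elements, the worst-case number of iterations needed for relative accuracy $\varepsilon$ is shown to be $\min\{\kappa/\varepsilon,\ \omega^2/\varepsilon^3\}$, up to a factor $O(\log\kappa)$. The upper bound $O(\kappa/\varepsilon)$ holds for any number of elements and loads. For the recommended asymptote $\ell=0$ it is attained on one bilinear element, whatever the step lengths. Finally, a uniformly triangulated cantilever is considered, with isotropic start, weak regularization and redundant upper stiffness bounds. For almost every boundary load and each small fixed $\varepsilon$, the choice $\ell=0$ needs order $\kappa$ iterations, while every fixed $\ell>0$ needs $O(\log\kappa)$.

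## 1 Introduction

Free material optimization (FMO) seeks the stiffest body that can be made from given resources when the whole elasticity tensor may be chosen at each point [4]. After discretization it is a convex problem with one small matrix variable per finite element. Stingl, Kočvara and Leugering [11] solve it by carrying the separable approximations of CONLIN [5] and of the method of moving asymptotes [12] over to matrices. They give a global convergence theorem without a rate. Their code uses an Armijo rule and a constant lower asymptote $L$, and $L=0$ was the best constant in their tests. To our knowledge, the iteration complexity of this method and its dependence on $L$ have not been determined.

Rates are available for related methods. Kočvara, Nesterov and Xia [8] give an $O(\varepsilon^{-2})$ subgradient method for FMO. With one load, $L=0$ and no regularization, the method of [11] is an alternating minimization with a matrix square root update. Such updates also occur in multi-task learning [2] and in reweighted least squares for the nuclear norm [6]. Beck [3] proves $O(1/j)$ rates for alternating minimization, and in that special case our first upper bound is of this known type. On the negative side, it was noted in [2] that the unsmoothed update cannot enlarge the range of its matrix. Muramatsu [10] showed that affine scaling for semidefinite programs can converge to a non-optimal boundary point, a closely related effect. Kümmerle, Masak and Stöger [9] recently proved linear rates for nuclear norm reweighting under a null space property, and showed by an example that the local rate of one-sided weights depends on the dimension. These works do not treat a nonzero asymptote or give an iteration lower bound in terms of the stiffness bounds.

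We consider $L=-\ell I$ with $\ell\ge0$ and put
$$\kappa=\frac{\bar\rho}{\rho},\qquad \omega=\frac{\bar\rho}{\rho+\ell}.$$
The number $\rho+\ell$ is the margin between the asymptote and the feasible set, which [11] only requires to be positive. Our main result (Corollary 5.4) is that the worst-case iteration count is
$$\min\Big\{\frac\kappa\varepsilon,\ \frac{\omega^2}{\varepsilon^3}\Big\}$$
up to a factor $O(\log\kappa)$. Here $\kappa$ is large, $\varepsilon$ is small, and the number of elements, the initial error and the scaled regularization are bounded. Thus the asymptote does not affect the order of the worst case until the margin exceeds $\sqrt{\rho\bar\rho}/\varepsilon$. Beyond that point the count falls quadratically with the margin, up to the logarithm. In particular, a fixed $\ell>0$ reduces the dependence on $\kappa$ from linear to at most logarithmic.

Section 2 fixes the problem and the algorithm, and Section 3 proves the upper bounds. Section 4 shows that an asymptote near zero turns the principal axes of a tensor only slowly. Section 5 extends the lower bound to constant $\ell\ge0$ by adding an element that oscillates. Section 6 shows that, on a standard triangular mesh, linear growth in $\kappa$ at $\ell=0$ is the generic behaviour.

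We write $\mathbb S^d$ for the symmetric $d\times d$ matrices and $\langle A,B\rangle=\operatorname{Tr}(AB)$. Tuples of matrices are identified with block-diagonal matrices. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Numbers cited from [11] refer to the preprint.

## 2 The problem and the algorithm

Let matrices $B_{ig}\in\mathbb R^{d\times n}$ be given, where $i=1,\dots,m$ runs over the elements and $g$ over their integration points. For loads $f_1,\dots,f_K\in\mathbb R^n$ and $E\in(\mathbb S^d)^m$ put
$$A(E)=\sum_{i,g}B_{ig}^\top E_iB_{ig},\qquad c_k(E)=f_k^\top A(E)^{-1}f_k,\qquad c=\max_kc_k .$$
The worst-case multiple-load problem [11, (9)] is
$$c^*=\min\Big\{c(E)\ :\ E_i\succeq\rho I,\ \operatorname{Tr}E_i\le\bar\rho,\ \sum_i\operatorname{Tr}E_i\le V\Big\}.\tag{1}$$
Plane elasticity has $d=3$. Unless a mesh is specified, the $B_{ig}$ are arbitrary. We assume:

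(A1) $A(I)$ is positive definite and some $f_k$ is nonzero.

(A2) $\rho>0$, $d\rho<\bar\rho$ and $md\rho<V$.

With $u_k=A(E)^{-1}f_k$, the matrix $G_k=-\nabla c_k(E)$ has the blocks $\sum_gB_{ig}u_ku_k^\top B_{ig}^\top\succeq0$, and $\langle G_k,E\rangle=c_k(E)$. The following estimates are classical.

**Lemma 2.1.** *For $E,Y\succ0$ and $D=Y-E$,*
$$c_k(E)-\langle G_k,D\rangle\le c_k(Y)\le c_k(E)-\langle G_k,D\rangle+\langle G_k,DY^{-1}D\rangle .$$

*Proof.* The first inequality is convexity. The right-hand side equals $\langle G_k,EY^{-1}E\rangle$. This is the complementary energy of the equilibrium stresses $E_iB_{ig}u_k$ in the material $Y$, and $c_k(Y)$ is the least complementary energy of any equilibrium stresses. □

As in the implementation [11, §6.1], we omit the upper asymptote. Put $X=E+\ell I$, $Z=Y+\ell I$ and $T=(\tau_1I,\dots,\tau_mI)$. Since $XZ^{-1}X-X=-D+DZ^{-1}D$, the hyperbolic approximation [11, (13)] of $c_k$ at $E$ becomes
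$$h_k(Y)=c_k(E)-\langle G_k,D\rangle+\langle G_k+T,\ DZ^{-1}D\rangle .\tag{2}$$
We set $h=\max_kh_k$.

**Algorithm 2.2.** *Let a feasible $E^0$ be given. For $j=0,1,\dots$:*

1. *Choose $\ell_j\ge0$ and $\tau_i^j\in(0,\bar\tau]$, and form $h$ at $E^j$.*
2. *Let $Y^j$ minimize $h$ over the feasible set of (1). Put $D^j=Y^j-E^j$ and $P_j=c(E^j)-h(Y^j)$.*
3. *Let $\alpha_j$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with*
$$c(E^j+\alpha D^j)\le c(E^j)-\tfrac12\alpha P_j .\tag{3}$$
4. *Put $E^{j+1}=E^j+\alpha_jD^j$.*

The Armijo test is not specified in [11], and (3) is our choice. We say so when a result also covers other step lengths. For $\ell_j=0$, Lemma 2.1 gives $c\le h$, so that $\alpha_j=1$.

We use the notation
$$\Gamma_j=\frac{c(E^j)}{c^*},\qquad \vartheta=1+\frac{\bar\tau V}{c^*},\qquad N(\varepsilon)=\inf\{j:\Gamma_j\le1+\varepsilon\}.$$
A change of units makes $\bar\rho=1$. Multiplying all loads by $t$ has the same effect on the iterates as dividing all $\tau_i^j$ by $t^2$.

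**Lemma 2.3.** *A feasible $Y$ is the unique solution of the subproblem if and only if*
$$Z_i=\max\big\{(X_iH_iX_i)^{1/2},\ \rho+\ell\big\},\qquad H_i=\frac{\bar G_i+\tau_iI}{\lambda_i+\tau_i}.\tag{4}$$
*Here the maximum is applied to the eigenvalues, and $\bar G$ is a convex combination of those $G_k$ with $h_k(Y)=h(Y)$. The number $\lambda_i$ is the sum of nonnegative multipliers for the volume constraint and for $\operatorname{Tr}Y_i\le\bar\rho$, both satisfying complementary slackness.*

*Proof.* The subproblem is strictly convex and satisfies Slater's condition. Dualize the maximum and the trace constraints. Up to a constant, block $i$ of the Lagrangian is
$$(\lambda_i+\tau_i)\big(\langle X_iH_iX_i,Z_i^{-1}\rangle+\operatorname{Tr}Z_i\big).$$
At the matrix (4), its gradient is positive semidefinite and orthogonal to $Z_i-(\rho+\ell)I$. Hence (4) is its minimizer over $Z_i\succeq(\rho+\ell)I$. □

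## 3 Two upper bounds

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every instance of (1), every feasible start and $0<\varepsilon\le1$.*

a) *For any sequence $\ell_j\ge0$,*
$$N(\varepsilon)\le C\vartheta\kappa\Big(\frac1\varepsilon+\log\Gamma_0\Big).$$
*This remains true for the exact line search of [11, Algorithm 4.3].*

b) *If $\ell_j\ge\ell\ge0$ for all $j$ and $\omega=\bar\rho/(\rho+\ell)$, then*
$$N(\varepsilon)\le C\,md\,(1+\log\kappa)\Big(1+\frac{\vartheta\omega}\varepsilon\Big)^2\Big(\frac1\varepsilon+\log\Gamma_0\Big).$$

The proof rests on estimates for one step from a non-optimal iterate. Put
$$\gamma_j=1-\frac1{\Gamma_j},\qquad\omega_j=\frac{\bar\rho}{\rho+\ell_j},\qquad\pi_j=\min\Big\{1,\frac{P_j}{c(E^j)}\Big\},$$
and let $R_j$ be the largest eigenvalue of $(E^j)^{-1}Y^j$.

**Lemma 3.2.** *We have $1<R_j\le\kappa$ and*
$$\pi_j\ge\min\Big\{\frac{\gamma_j}2,\ \frac{\gamma_j^2}{24\vartheta\omega_j}\Big\},\qquad \alpha_j\ge\frac12\max\Big\{\frac\rho{\rho+\ell_j},\ \frac{\pi_j}{12R_j}\Big\}.$$

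*Proof.* We drop the index $j$ and write $c=c(E)$ and $b=c_k(E)\le c$. Let $R>0$, $0\le t\le1$ and $2Rt\le1$. If real numbers $a,\Delta$ satisfy $2b-a\le c-\Delta$, then
$$b-t(a-b)+2Rt^2(a+b)\le c-t\Delta+2Rt^2(2c+\Delta).\tag{5}$$
Indeed, the left side is nonincreasing in $a$. After substituting $a=2b-c+\Delta$ it is nondecreasing in $b$.

Let $E^*$ be optimal and $a=\langle G_k,E^*\rangle$. Lemma 2.1 gives $2b-a\le c^*=c-\gamma c$. For every $Z\succeq(\rho+\ell)I$,
$$(E^*-E)Z^{-1}(E^*-E)\preceq\frac{2((E^*)^2+E^2)}{\rho+\ell}\preceq2\omega(E^*+E).$$
So (5), with $\omega$ in place of $R$, yields
$$h\big(E+t(E^*-E)\big)\le c-t\gamma c+2\omega t^2(3c+2\bar\tau V)\le c\,(1-t\gamma+6\vartheta\omega t^2).$$
The choice $t=\min\{1,\gamma/(12\vartheta\omega)\}$ gives the bound on $\pi$.

In particular $P>0$. By (2) this excludes $Y\preceq E$, so $R>1$. Feasibility gives $R\le\kappa$.

For the step length, it suffices to verify (3) for all $\alpha$ up to either term of the maximum. If $0<\alpha\le\rho/(\rho+\ell)$, then $E+\alpha D\succeq\alpha(Y+\ell I)$. Lemma 2.1 then gives
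$$c_k(E+\alpha D)\le(1-\alpha)b+\alpha h_k(Y)\le c-\alpha P .$$

Now let $\alpha\le\pi/(12R)$ and $a=\langle G_k,Y\rangle$. Then $2b-a\le h_k(Y)\le c-P$ and
$$D(E+\alpha D)^{-1}D\preceq2DE^{-1}D=2(YE^{-1}Y-2Y+E)\preceq2R(Y+E).$$
Lemma 2.1 and (5) give $c_k(E+\alpha D)\le c-\alpha P+2R\alpha^2(2c+P)$. Since $\pi(2c+P)\le3P$, the last term is at most $\alpha P/2$. □

*Proof of Theorem 3.1.* a) We have $\Gamma_{j+1}\le\Gamma_j(1-\alpha_j\pi_j/2)$. If $\pi_j\ge\gamma_j^2/(24\vartheta\omega_j)$, we use the first bound on $\alpha_j$. Otherwise $\pi_j\ge\gamma_j/2$, and we use the second. In both cases
$$\log\Gamma_j-\log\Gamma_{j+1}\ge\frac{\gamma_j^2}{192\vartheta\kappa}.$$
An exact line search on $[0,1]$ does at least as well.

The derivative of $\varphi(\Gamma)=\log(\Gamma-1)-1/(\Gamma-1)$ with respect to $\log\Gamma$ is $(1-1/\Gamma)^{-2}$. Hence $\varphi$ falls by at least $1/(192\vartheta\kappa)$ in each step. The assertion follows from $\varphi(\Gamma_0)-\varphi(1+\varepsilon)\le\log\Gamma_0+2/\varepsilon$.

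b) We show that short steps increase $\Phi(E)=\sum_i\log\det E_i$. Counting steps by the growth of a determinant is familiar from rounding algorithms [7].

Put $\nu=md$ and $\Lambda=2+\log\kappa$. On the feasible set, $\Phi$ varies by at most $\nu\log\kappa$. If $\alpha_j\le\frac12$, summing over the eigenvalues $r$ of $(E^j)^{-1}Y^j$ gives
$$\Phi(E^{j+1})-\Phi(E^j)=\sum_r\log(1-\alpha_j+\alpha_jr)\ge\nu\log(1-\alpha_j)+\log(1+\alpha_jR_j).$$
As $\alpha_jR_j\ge\pi_j/24$, we obtain
$$\Phi(E^{j+1})-\Phi(E^j)\ge\frac{\pi_j}{25}-\nu\Lambda\alpha_j .\tag{6}$$
The bound on the variation of $\Phi$ shows that (6) also holds when $\alpha_j=1$.

Consider $J$ consecutive steps with $\pi_j\ge\pi$, the first of which starts at the ratio $\Gamma$. By (3), their lengths sum to at most $2\pi^{-1}\log\Gamma$. Summing (6) gives
$$J\le\frac{25\nu\Lambda}\pi\Big(1+\frac{2\log\Gamma}\pi\Big).\tag{7}$$

Let $M=1+\vartheta\omega/\varepsilon$ and $\varepsilon\le t\le1$. While $t<\Gamma_j-1\le2t$, Lemma 3.2 permits $\pi=t/(96M)$, and $\log\Gamma\le2t$. By (7) there are $O(\nu\Lambda M^2/t)$ such steps. While $\Gamma_j>2$ we may take $\pi=1/(96M)$, which gives $O(\nu\Lambda M^2(1+\log\Gamma_0))$ steps. Summation over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ completes the proof. □

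## 4 A lower bound for asymptotes close to zero

**Theorem 4.1.** *Let $\ell\ge0$, $\omega\ge100$ and $0<\varepsilon\le5\cdot10^{-6}$. There is a plane elasticity problem with one bilinear parallelogram element and two loads such that the isotropic start $E^0=\bar\rho I/3$ has $\Gamma_0\le3$ and*
$$N(\varepsilon)\ge\frac{\omega}{240000\,\varepsilon}.$$
*This holds for all choices of $\ell_j\in[0,\ell]$ and $\tau^j>0$, and for arbitrary step lengths $\alpha_j\in[0,1]$.*

For $\ell=0$ we have $\omega=\kappa$. Thus Theorem 3.1 a) has the exact order in this case, and no choice of regularization or step lengths improves it.

For $X\in\mathbb S^2$ put
$$v(X)=(x(X),w(X))=(X_{11}-X_{22},\ 2X_{12}).$$
Then $v$ is linear, $v(I)=0$, and $|v(X)|$ is the difference of the eigenvalues of $X$.

**Lemma 4.2.** *Let $X,H\in\mathbb S^2$ be positive definite, let $H^{1/2}$ have eigenvalues $p\ge q$, and let $S=(XHX)^{1/2}$. Then $qX\preceq S\preceq pX$ and*
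$$\frac{v(S)}{\operatorname{Tr}S}=\frac{v(X)}{\operatorname{Tr}X}+\frac{\det X}{(\operatorname{Tr}S)^2}\Big(v(H)+(p-q)^2\frac{v(X)}{\operatorname{Tr}X}\Big).\tag{8}$$

*Proof.* The inequalities follow from operator monotonicity of the square root. The Cayley–Hamilton theorem for $XH$ gives $XHX=\langle H,X\rangle X-\det X\operatorname{adj}H$. The same theorem for $S$ gives $v(S^2)=(\operatorname{Tr}S)\,v(S)$. Since $\det S=pq\det X$, we obtain
$$(\operatorname{Tr}S)\,v(S)=\langle H,X\rangle v(X)+(\det X)\,v(H),\qquad(\operatorname{Tr}S)^2=\langle H,X\rangle-(p-q)^2\det X .$$
Eliminating $\langle H,X\rangle$ yields (8). □

Now let $d=3$ and $\bar\rho=1$, and let the volume constraint be redundant. A prime denotes the upper left $2\times2$ block. We write $v(E)=v(E')$ and $t(E)=\operatorname{Tr}E'$. The next lemma concerns a single element.

**Lemma 4.3.** *Let $E=E'\oplus E_{33}$ have trace $1$ and $t(E)>2\rho$, and let $\bar G=\bar G'\oplus0\ne0$. Define $S,p,q$ from $X'$ and $H'$ as in Lemma 4.2. Then:*

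a) *$Y$ has the same block form, $\operatorname{Tr}Y=1$, $t(Y)\ge t(E)$ and $p\ge1$.*

b) *$Z'$ arises from $S$ by raising its smaller eigenvalue by some $\zeta$ with $0\le\zeta\le(1-q/p)(\rho+\ell)$. Thus $v(Y)$ is $v(S)$ shortened by $\zeta$. If $\zeta>0$, then $|v(Y)|=t(Y)-2\rho\ge|v(E)|$.*

*Proof.* The block form follows from (4). If $\lambda=0$, then $H\succeq I$ and $H\ne I$, which gives $\operatorname{Tr}Y>1$. Hence $\lambda>0$ and $\operatorname{Tr}Y=1$. Moreover $H_{33}<1$, so $Y_{33}\le E_{33}$. If $p<1$, then $H\prec I$, and (4) gives $\operatorname{Tr}Y<1$. This proves a).

Since $t(Y)>2\rho$, the larger eigenvalue of $S$ exceeds $\rho+\ell$. The smaller one is at least $q(\rho+\ell)\ge(q/p)(\rho+\ell)$. This proves b). □

*Proof of Theorem 4.1.* Let $V=\bar\rho=1$, $\mu=\rho+\ell\le1/100$ and $\eta=2000\varepsilon\le1/100$. The compliances will be
$$c_1(E)=\frac{15/4}{e^\top Ee},\quad e=(2,1,0)^\top,\qquad c_2(E)=\frac1{(1+\eta)E_{11}+E_{22}}.\tag{9}$$

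*The element.* Order the strains as $(e_{11},\sqrt2e_{12},e_{22})$. On the reference square $[-1,1]^2$, fix all vertical displacements and the horizontal displacements at $(1,-1)$ and $(-1,1)$. The remaining horizontal displacements are
$$u=y_1(\xi_1+\xi_2)+y_2(1+\xi_1\xi_2).$$
For any invertible $2\times2$ matrix $J$, a suitable linear image of the square has the strain $(J\nabla_\xi u,0)$. With the $2\times2$ Gauss rule its energy is proportional to
$$y_1^2\,(J\mathbf 1)^\top E'(J\mathbf 1)+\tfrac13y_2^2\,\langle JJ^\top,E'\rangle,\qquad \mathbf 1=(1,1)^\top.$$
Take $J=\operatorname{diag}(\sqrt{1+\eta},1)\,O$, where the rotation $O$ makes $J\mathbf 1$ parallel to $(2,1)^\top$. Suitable multiples of the functionals $y_1$ and $y_2$ are loads that give (9).

*The optimum.* The tensor $E^*=\operatorname{diag}(1-2\rho,\rho,\rho)$ minimizes $c_2$, with value $c_2^*\ge0.99$. Since $c_1(E^*)<0.96$, we have $c^*=c_2^*$. Also $c(E^0)=9/4$, so $\Gamma_0\le3$.

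For feasible $E$, the condition $E\succeq\rho I$ implies $E_{22}\ge\rho+w(E)^2/4$. Inserting this in $1/c_2=(1+\eta)t(E)-\eta E_{22}$ gives
$$c_2(E)-c_2^*\ge\tfrac14(c_2^*)^2\,\eta\,w(E)^2 .\tag{10}$$

*Two kinds of steps.* In every step $\bar G=\beta_1ee^\top+\beta_2\operatorname{diag}(1+\eta,1,0)$ with $\beta_1,\beta_2\ge0$, so
$$v(\bar G)=(3\beta_1+\eta\beta_2,\ 4\beta_1).$$
By Lemmas 4.2 and 4.3, $v(Y)$ is a nonnegative combination of $v(E)$ and $v(\bar G)$. Hence all iterates have the block form, trace $1$, $t\ge2/3$ and $x,w\ge0$.

Call a step *steep* if $\beta_1\ge\eta\beta_2$, and *flat* otherwise. In a steep step, $v(\bar G)$ lies in the sector $\mathcal C=\{0\le x\le w\}$. In a flat step, $\beta_2I\preceq\bar G'\preceq(1+6\eta)\beta_2I$, so $q/p\ge1-3\eta$. A flat step also has $h_2(Y)\ge h_1(Y)$, because $\beta_2>0$.

*First phase.* Suppose that $v(E)\in\mathcal C$ and $w(E)<1/10$. Then $E'\succeq I/4$. From $e^\top Ee=(5t+3x+4w)/2$ we get
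$$c_1(E)/c_2(E)\ge7.5/6.05>1.2 .\tag{11}$$

We claim that the step is steep. Suppose it is flat. Then $S\succeq0.97I/4$, so $Z'=S$. Consequently $X'/p\preceq X'(Z')^{-1}X'\preceq X'/q$ and $q\le\operatorname{Tr}Z'/\operatorname{Tr}X'\le3/2$. Up to a term common to both loads,
$$h_k(Y)=c_k-\langle G_k,X\rangle+\langle G_k,XZ^{-1}X\rangle,$$
where $c_k=c_k(E)$ and $c_k\le\langle G_k,X\rangle\le(1+4\mu)c_k$. Therefore $h_1(Y)\le h_2(Y)$ implies $c_1(1/p-4\mu)\le c_2(1+4\mu)/q$, that is,
$$\frac{c_1}{c_2}\le\frac{1+4\mu}{q/p-4q\mu}\le\frac{1.04}{0.91}<1.2 .$$
This contradicts (11). So the step is steep, and the next iterate also has $v\in\mathcal C$.

Since $v(E^0)=0$, inequality (11) gives $\Gamma_j>1.2$ until the first index $j_0$ with $w(E^{j_0})\ge1/10$. If there is no such index, we are done.

*Second phase.* We show that every step satisfies
$$w(Y)\ge\min\{w(E),1/10\}-6\eta\mu .\tag{12}$$
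By (8) and $\operatorname{Tr}S\ge\operatorname{Tr}X'-\zeta$,
$$w(Y)\ge w(S)-\zeta\ge\frac{\operatorname{Tr}S}{\operatorname{Tr}X'}\,w(E)-\zeta\ge w(E)-2\zeta .$$
This proves (12) if $\zeta=0$. It also proves (12) for flat steps, where $\zeta\le3\eta\mu$.

In a steep step with $\zeta>0$, we have $|v(Y)|\ge\max\{|v(E)|,1/2\}$. Either $v(Y)\in\mathcal C$, or its polar angle is at least that of $v(E)$. In both cases (12) follows.

The bound (12) passes to every convex combination of $E$ and $Y$. Hence $w(E^j)\ge1/20$ for $j_0\le j\le j_0+1/(120\eta\mu)$. For these $j$, (10) gives $\Gamma_j-1>\eta/2000=\varepsilon$. □

## 5 A lower bound for constant scalar asymptotes

A larger $\ell$ lets the subproblem propose a larger rotation. We now show that a second element can force the line search to reject most of it.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\ell\ge0$ and $\tau>0$ be constant, $\kappa\ge C$ and $0<\varepsilon\le\min\{1,\omega\}/C$. Then there are an instance of (1) with $d=3$, $m\le2$, $K\le2$, $\vartheta\le2$, and a start with $\Gamma_0\le3$, for which Algorithm 2.2 has*
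$$N(\varepsilon)\ge\frac1C\min\Big\{\frac\kappa\varepsilon,\ \frac{\omega^2}{\varepsilon^3}\Big\}.$$

The second element zigzags, as steepest descent does on a quadratic [1]. We arrange for its orbit to be exactly periodic, so that no errors accumulate.

Let $\delta>0$ be a sufficiently small absolute constant. All $O(\cdot)$ constants in this construction are absolute and independent of $\delta$. We write $A\simeq B$ for $A=(1+O(\delta))B$. For the next two lemmas assume
$$\bar\rho=1,\quad V=2,\quad\tau=\delta,\quad\rho\le\delta^2,\quad\rho\le\delta\ell,\quad0<\eta\le\delta,\quad\eta\ell\le\delta .\tag{13}$$
Define
$$\beta=\Big(\frac1\ell+\frac1{1+\ell}\Big)^{-1}\in[\ell/2,\ell],\qquad\theta=\frac{\eta\beta}2,\qquad s=\frac{\theta^2}\beta=\frac{\eta\theta}2 .$$
Let $a$ be the power of two with
$$16(\rho+\theta^2)\le a\beta<32(\rho+\theta^2),\tag{14}$$
and put $b=a\theta/2$. By (13), $\theta\le\delta$ and $a=O(\delta)$.

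The instance has two tensors $E,F$, one load, and the compliance
$$c(E,F)=c_2(E)+\langle\Sigma,(F')^{-1}\rangle .$$
Here $c_2$ is taken from (9), and $\Sigma\succ0$ is diagonal. To realize the second term, use two integration points with strains $(u,0)$ and $(\tilde u,0)$, where $u,\tilde u\in\mathbb R^2$ are free, and the load $\sqrt{\Sigma_{11}}\,u_1+\sqrt{\Sigma_{22}}\,\tilde u_2$. The volume constraint is redundant. So the subproblem splits, and the elements interact only through the step length.

**Lemma 5.2.** *There are $z\simeq a\beta/2$ and a diagonal $\Sigma\succ0$ such that the tensors*
$$F(y)=\begin{pmatrix}1-\rho-z&y\\y&z\end{pmatrix}\oplus\rho$$
*have the following properties.*

a) *The subproblem at $F(\pm b)$ has the solution $F(\pm(b-\theta))$. So a step of length $a$ leads from $F(\pm b)$ to $F(\mp b)$.*

b) *At $F(\pm b)$ the element has compliance $\simeq1$ and contributes $\simeq s$ to $P_j$. A step of length $a$ leaves its compliance unchanged, and a step of length $2a$ raises it by $\simeq4as$.*

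*Proof.* Let $z\in[a\beta/4,a\beta]$. Then $z=O(\delta)$, $z=O(\delta\ell)$ and $z\ge4(\rho+\theta^2)$. Hence $F(y)$ is feasible for $|y|\le\theta$.

We work in the upper left block. Put $F=F(b)'$, $X=F+\ell I$, $D=F(b-\theta)'-F$ and $Z=X+D$. Define
$$H=X^{-1}Z^2X^{-1}=I+O(\delta),\qquad G=H-\tau I\succ0,\qquad\Sigma=FGF .$$
The estimate for $H$ uses $\|X^{-1}D\|\le\theta/\ell\le\delta$. The gradient of $\langle\Sigma,F^{-1}\rangle$ is $-G$, and $(XHX)^{1/2}=Z$. By Lemma 2.3 with $\lambda=1-\tau$, the tensor $F(b-\theta)$ solves the subproblem.

It remains to choose $z$ so that $\Sigma_{12}=0$. The matrix
$$W=X^{-1}F=\frac{(\det F)I+\ell F}{\det X}$$
is symmetric, and $\Sigma=(F+WD)(F+DW)-\tau F^2$. Thus
$$\Sigma_{12}=(1-\tau)(1-\rho)b-\theta\big(zW_{11}+(1-\rho-z)W_{22}+2bW_{12}\big)+\theta^2W_{12}\operatorname{Tr}W .$$
Since $b^2\le a^2z$, we have $\det F\simeq z$ and $\det X\simeq\ell(1+\ell)$. So $W_{11}\simeq1/(1+\ell)$, $W_{22}\simeq z/\ell$ and $W_{12}=O(b)$. It follows that
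$$\Sigma_{12}=b-\theta z/\beta+O(\delta b).$$
This continuous function of $z$ is positive at $a\beta/4$ and negative at $a\beta$. It therefore has a zero, and this zero satisfies $z\simeq a\beta/2$. Conjugation with $\operatorname{diag}(1,-1,1)$ now gives the assertion at $F(-b)$. This proves a).

The compliance of $F(y)$ is a constant divided by $(1-\rho-z)z-y^2$. At $y=b$ it equals $\langle G,F\rangle\simeq1$. For $|y|\le3b$ it therefore differs from this value by $\simeq(y^2-b^2)/z$. The step $2a$ leads to $y=-3b$, with an increase $\simeq8b^2/z\simeq4as$.

Finally, $\langle G,D\rangle\simeq2b\theta/z\simeq2s$ and $\langle H,DZ^{-1}D\rangle\simeq\theta^2\operatorname{Tr}Z^{-1}\simeq s$. By (2), their difference is the contribution to $P_j$. □

We start the second element at $F(b)$. We start the first at the tensor $E^0=(E^0)'\oplus\rho$ of trace $1$ with
$$v(E^0)=\frac{r_0}{\sqrt2}(1,1),\qquad r_0=1-3\rho .$$
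By Lemma 4.3, all its iterates have $t=1-\rho$ and $|v|\le r_0$.

**Lemma 5.3.** *Suppose that the first $j$ steps have length $a$ and that $2a\theta j\le\delta$. Then $w(E^j)\ge1/2$, and the first element contributes $\simeq s/2$ to $P_j$. A step of length $\alpha\in(0,1]$ from $E^j$ lowers $c_2$ by $\simeq\alpha s$.*

*Proof.* Write $\Delta_i=v(Y^i)-v(E^i)$. We assume by induction that $|\Delta_i|\le2\theta$ for $i<j$. Then $|v(E^j)-v(E^0)|\le\delta$, so $w(E^j)\ge1/2$.

Every step has $|v(Y^i)|\ge|v(E^i)|$. For $\zeta>0$ this is Lemma 4.3. For $\zeta=0$ it follows from (8), because the traces agree and all coordinates are nonnegative. Hence
$$|v(E^{i+1})|^2=(1-a)|v(E^i)|^2+a|v(Y^i)|^2-a(1-a)|\Delta_i|^2\ge|v(E^i)|^2-4a\theta^2 .$$
Summing over $i<j$ gives
$$0\le|v(Y^j)|-|v(E^j)|\le r_0-|v(E^j)|=O(\delta\theta).\tag{15}$$
Thus the smaller eigenvalue of $(E^j)'$ is $O(\delta\ell)$, and $\det X'/\operatorname{Tr}X'\simeq\beta$. In the same way, $\operatorname{Tr}((Z')^{-1})\simeq1/\beta$.

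In step $j$ we have $H'=\operatorname{diag}(p^2,q^2)$ with $p^2/q^2-1=\eta c_2^2/(c_2^2+\tau)\simeq\eta$. Also $\operatorname{Tr}S\simeq q\operatorname{Tr}X'$. By (8), $v(Y^j)$ is a positive multiple of $v(E^j)+(y,0)$ with $y\simeq\eta\beta=2\theta$.

Together with (15), this shows that $\Delta_j$ is the component of $(y,0)$ orthogonal to $v(E^j)$, up to an error $O(\delta\theta+\theta^2)$. Therefore
$$\Delta_j=\theta(1,-1)+O(\delta\theta),$$
which closes the induction.

The block $D'$ is traceless, so $D_{11}\simeq\theta/2$ and $(D')^2=\frac14|\Delta_j|^2I$. A step $\alpha$ raises $1/c_2$ by $\alpha\eta D_{11}\simeq\alpha s$, and $c_2\simeq1$ along the segment. The last term of (2) is $\simeq\theta^2/(2\beta)=s/2$. The remaining assertions follow. □

*Proof of Theorem 5.1.* Let $\bar\rho=1$ and $\eta=50\varepsilon$. By scaling the loads we may take $\tau=\delta$, and then $\vartheta\le2$ in both instances used below. For large $C$ we have $\rho\le\delta^2$, $\eta\le\delta$ and $\eta\ell\le\delta$.

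If $\ell<\rho/\delta$, then $\omega\ge\delta\kappa/2\ge100$, and Theorem 4.1 gives the result. Otherwise (13) holds, and we use the instance above. Its initial compliance is $\simeq2$ and $c^*\ge0.99$, so $\Gamma_0\le3$.

Suppose that the first $j$ steps have length $a$ and that $2a\theta j\le\delta$. By Lemmas 5.2 and 5.3, $P_j\simeq3s/2$. The step $2a$ raises the total compliance by $\simeq4as-2as=2as$. By convexity, every longer step raises it as well. The step $a$ lowers it by $\simeq as$, which exceeds $aP_j/2\simeq3as/4$. Hence $\alpha_j=a$.

By induction, $w(E^j)\ge1/2$ for all $j\le\delta/(2a\theta)$. For these $j$, (10) and $c^*\le3$ give $\Gamma_j-1>\eta/50=\varepsilon$. From (14),
$$N(\varepsilon)\ge\frac\delta{2a\theta}\ge\frac{\delta}{32\eta\,(\rho+\eta^2\ell^2)},$$
and the theorem follows. □

The initial slope of the compliance along each search direction is $\simeq-3s$. So the same proof applies to halving with the classical slope-based Armijo test, for any constant in $(0,1/4]$.

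Theorems 3.1 and 5.1 together give our main result.

**Corollary 5.4.** *Let $\rho,\bar\rho,\ell,\tau,\varepsilon$ satisfy the hypotheses of Theorem 5.1, and let $m\ge2$. Let $N^*$ be the supremum of $N(\varepsilon)$ over all instances and starts with $d=3$, at most $m$ elements, $\vartheta\le2$ and $\Gamma_0\le3$. Then, with an absolute constant $C$,*
$$\frac1C\min\Big\{\frac\kappa\varepsilon,\ \frac{\omega^2}{\varepsilon^3}\Big\}\le N^*\le C\min\Big\{\frac\kappa\varepsilon,\ m\log\kappa\cdot\frac{\omega^2}{\varepsilon^3}\Big\}.$$
*In particular, $N^*$ has the exact order $\kappa/\varepsilon$ whenever $\rho+\ell\le\sqrt{\rho\bar\rho}/\varepsilon$.*

The factor $m$ in Theorem 3.1 b) is also necessary, up to logarithms.

**Proposition 5.5.** *For every integer $r\ge2$ there are an instance and a start with $d=K=1$, $m=2r-1$, $\kappa=108r^{10}$, $\vartheta\le2$ and $\Gamma_0\le3r$, such that $N(1)\ge r/12-2$ for every sequence $\ell_j\ge0$.*

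*Proof.* Take $\bar\rho=1$, $V=r$ and $\bar\tau=1/(2r^2)$. The design variables are $y_1,\dots,y_r$ and $x_1,\dots,x_{r-1}$. The energy and the load are
$$\sum_{i\le r}y_i(u_i^2+\tilde u_i^2)+r^2\sum_{i<r}x_i(u_i-u_{i+1})^2,\qquad u_1+\frac1r\sum_i\tilde u_i .$$
There are equilibrium stresses whose $3r-1$ components all have size at most $1/r$. The design with all variables equal to $1/2$ therefore gives $c^*\le6/r$. The $\tilde u_i$ alone give $c^*\ge1/r$.

Start at $y_i=1/2$ and $x_i=\rho$. Then $c\le3$ at all iterates, and hence $y_i\ge1/(3r^2)$.

The volume multiplier satisfies $\lambda\ge1/(2r^2)$ in every subproblem. Otherwise, any $y_i$ with an inactive upper bound would have $H_i>y_i^{-2}$, and (4) would push it above $1$. So all $y_i$ would go to $1$, in violation of the volume constraint.

Suppose that $x_i=\rho$ for all $i\ge J$. The force $\phi=\rho r^2(u_J-u_{J+1})$ satisfies $\phi^2\le3\rho r^2$. Equilibrium of the nodes beyond $J$ gives $\sum_{i>J}y_iu_i^2\le\phi u_{J+1}$, and therefore $\sum_{i>J}u_i^2\le27\rho r^6$. For $i>J$, the negative derivative of $c$ with respect to $x_i$ is thus
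$$r^2(u_i-u_{i+1})^2\le54\rho r^8\le\lambda .$$
By (4), these $x_i$ remain at $\rho$.

Consequently iterate $j$ has $x_i=\rho$ for all $i>j$. The trial displacement with $u_1=\dots=u_{j+1}=1$ and all other entries zero gives $c\ge1/(j+2)$. This exceeds $2c^*$ when $j+2<r/12$. □

## 6 Slow convergence for almost every load

The preceding examples depend on $\varepsilon$. We now fix an instance and let $\rho\to0$. In this section we assume:

(A3) There is one load $f$ and one integration point per element, $\bar\rho\ge V$, and $E^0_i=\frac V{md}I$.

Let $B$ be the matrix with the row blocks $B_i$. The stress of iterate $j$ is $\sigma^j=E^jBA(E^j)^{-1}f$. In particular, $\sigma^0=B(B^\top B)^{-1}f$ does not depend on $\rho$. Put
$$\|\sigma\|_1=\sum_i|\sigma_i|,\qquad Q=\frac{\|\sigma^0\|_1^2}{\min\{\|\sigma\|_1^2:B^\top\sigma=f\}} .$$
We use the following nondegeneracy condition:

(A4) The vectors $B_i^\top\sigma_i^0$, $i=1,\dots,m$, are linearly independent, and $Q>1$.

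**Theorem 6.1.** *Fix $B,f,V,\bar\rho$ satisfying (A3) and (A4), and let $0<\varepsilon<Q-1$. For all sufficiently small $\bar\tau$, Algorithm 2.2 behaves as follows as $\rho\to0$, with constants that depend on the fixed data.*

a) *For $\ell=0$, $N(\varepsilon)=\Theta(\kappa)$.*

b) *For each fixed $\ell>0$, $N(\varepsilon)=O(\log\kappa)$.*

*Proof.* Every feasible $E$ satisfies $E\preceq md\,E^0$. So $\Gamma_0\le md$ and $\vartheta$ stays bounded. Both upper bounds follow from Theorem 3.1.

Let $\ell=0$, so that $E^{j+1}=Y^j$. Choose a closed ball $\mathcal U$ about $\sigma^0$ on which the vectors $B_i^\top\sigma_i$ remain independent. For $\sigma\in\mathcal U$, let $\Pi_\sigma$ be the block-diagonal orthogonal projector whose $i$th block has range $\sigma_i^\perp$. It is Lipschitz in $\sigma$. Below, $C$ denotes constants independent of $\rho$, $\bar\tau$ and $j$. By independence and compactness,
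$$|\psi|\le C|\Pi_\sigma\psi|\qquad\text{whenever }B^\top\psi=0\text{ and }\sigma\in\mathcal U .\tag{16}$$

Consider a step with $\sigma=\sigma^j\in\mathcal U$. Formula (4) reads
$$Y_i^2=\max\Big\{\frac{\sigma_i\sigma_i^\top+\tau_iE_i^2}{\lambda+\tau_i},\ \rho^2\Big\}.\tag{17}$$
The volume constraint gives $\lambda+\bar\tau\ge\|\sigma\|_1^2/V^2$. So $\lambda\ge1/C$ for small $\bar\tau$. The constraint is therefore active, and $V\le md\rho+C\lambda^{-1/2}$. So $\lambda\le C$ for small $\rho$. It follows from (17) that
$$|Y^{-1}\sigma|\le C,\qquad\delta_j:=\|Y\Pi_\sigma\|\le\rho+C\sqrt{\bar\tau}\,\|E^j\Pi_\sigma\| .\tag{18}$$

Put $\psi=\sigma^{j+1}-\sigma$. Then $B^\top\psi=0$, and $Y^{-1}\sigma^{j+1}$ lies in the range of $B$. Hence
$$|\Pi_\sigma\psi|^2\le\delta_j\,\psi^\top Y^{-1}\psi=-\delta_j\,\psi^\top Y^{-1}\sigma\le C\delta_j|\psi| .$$
By (16), $|\sigma^{j+1}-\sigma^j|\le C\delta_j$.

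If $\sigma^{j+1}\in\mathcal U$, this gives $\|E^{j+1}\Pi_{\sigma^{j+1}}\|\le C\delta_j$. For small $\bar\tau$, (18) then yields $\delta_{j+1}\le\rho+\delta_j/2$. Also $\delta_0\le\rho+C\sqrt{\bar\tau}$. By induction,
$$|\sigma^j-\sigma^0|\le C\big(\sqrt{\bar\tau}+\rho j\big)\tag{19}$$
as long as the right-hand side does not exceed the radius of $\mathcal U$.

By the Cauchy–Schwarz inequality,
$$c(E^j)\ge\sum_i\frac{|\sigma_i^j|^2}{\operatorname{Tr}E_i^j}\ge\frac{\|\sigma^j\|_1^2}V .$$
Conversely, let $B^\top\sigma=f$ and take
$$E_i=\rho I+(V-md\rho)\frac{\sigma_i\sigma_i^\top}{|\sigma_i|\,\|\sigma\|_1},$$
with $E_i=\rho I$ if $\sigma_i=0$. The complementary energy of $\sigma$ in this design gives $c^*\le\|\sigma\|_1^2/(V-md\rho)$.

With (19) we obtain $\Gamma_j\ge Q-C(\sqrt{\bar\tau}+\rho(j+1))$. For small $\bar\tau$, this exceeds $1+\varepsilon$ for all $j$ up to a fixed positive multiple of $1/\rho$. □

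**Proposition 6.2.** *Let a rectangle be divided into equal squares, each cut by the diagonal from lower left to upper right. Use linear elements for plane elasticity and clamp the left edge. Then (A4) holds for all loads on the free boundary nodes outside a proper algebraic subset. In particular, Theorem 6.1 applies to almost every such load.*

*Proof.* Identify $\sigma_i^0$ with a symmetric $2\times2$ matrix. It depends linearly on $f$, and up to a common factor it is the strain of a displacement field.

We use two test displacements. The first is $u=(x_1,x_1)$, where $x_1=0$ is the clamped edge. Its strain is constant and invertible, so its load acts only on boundary nodes. The second moves only the lower right corner. That corner belongs to a single triangle, all of whose vertices are on the boundary. So its load also acts only on boundary nodes.

In a square, let $\sigma_-$ and $\sigma_+$ be the values of $\sigma^0$ below and above the diagonal. Their nodal forces at the upper right vertex are proportional to $\sigma_-(0,1)^\top$ and $\sigma_+(1,0)^\top$. The determinant of these two vectors is a polynomial in $f$, and it is nonzero for the first test load.

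Suppose that all these determinants are nonzero and that a nontrivial combination of the $B_i^\top\sigma_i^0$ vanishes. Among the squares with a nonzero coefficient, choose one whose centre maximizes $x_1+x_2$. No other such square touches its upper right vertex. The forces at that vertex cannot cancel, a contradiction. This proves independence.

Suppose further that $Q=1$. All $\sigma_i^0$ are nonzero, so optimality implies that $(\sigma_i^0/|\sigma_i^0|)_i$ lies in the range of $B$. The tangential strain of a continuous piecewise linear field is the same on both sides of an edge. Apply this to $\sigma^0$ and to its normalization, on the diagonal of the lower right square. We obtain
$$(\mathbf 1^\top\sigma_-\mathbf 1)\,\big(|\sigma_-|^2-|\sigma_+|^2\big)=0 .$$
The first factor is nonzero for the first test load, and the second factor for the second. So this too is a nontrivial polynomial condition on $f$. □

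**Remark 6.3.** For general matrices $B_i$, the error that persists for order $\kappa$ iterations can be large. Let $m\ge2$ and $B_iu=(b_iu_0,u_i,0)^\top$, with $b_1=\sqrt{m-1}$ and $b_i=1$ otherwise. Let $f=(1,\zeta,\dots,\zeta)^\top$ with $\zeta>0$. Then $\sigma_i^0=(b_i/(2m-2),\zeta,0)^\top$, and the independence condition holds. As $\zeta\to0$, $Q$ tends to $(1+\sqrt{m-1})^2/4>m/4$. The isotropic start is already within a factor $3m$ of the optimum.

## 7 Conclusion and Outlook

The convergence statement of [11] can be sharpened, for problem (1) and asymptotes $-\ell I$, to an iteration bound of order $\kappa/\varepsilon$. For bounded $\vartheta$ and $\Gamma_0$, this bound is independent of the mesh and of the number of loads. It cannot be improved for the asymptote $L=0$. With the Armijo rule (3), it cannot be improved for any constant $\ell$ with $\rho+\ell\le\sqrt{\rho\bar\rho}/\varepsilon$ either. For larger margins, up to order $\bar\rho/\varepsilon$, and a fixed number of elements, the correct order is $\omega^2/\varepsilon^3$ up to a logarithm.

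Several questions remain open. We have not determined whether the factor $\log\kappa$ is necessary, nor the sharp joint dependence on $m$ and $\omega$. We have not treated non-scalar asymptotes or asymptotes that move separately in each element. The two-element instance of Section 5 is algebraic and uses a specially chosen start. Finally, Section 6 concerns one load and one integration point per element, so it does not contradict the experiments in [11]. It would be useful to know whether the same generic slowdown occurs for fully integrated bilinear elements under several loads.
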